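# Locally Balanced Weights Are Optimal for Long Auxiliary Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The path auxiliary sampler composes several informed moves and applies one Metropolis-Hastings test. The main theorem of Sun, Dai, Xia and Ramamurthy (2022) asserts that, for bounded path lengths, locally balanced weights are asymptotically Peskun optimal among "ideal" weight functions. We show that this entrywise ordering already fails for paths of length two. We then prove that optimality does hold for the spectral gap, and for asymptotic variances up to an unavoidable additive term, in a much wider setting. For $n$ variables whose conditional independence graph has degree $d$, the result covers every weight function bounded above and below on compact sets, and all path lengths $o(n/(d+1))$. In this range the balanced gap is asymptotically the mean path length times the single-step gap, and uniformly unbalanced weights lose an unbounded factor on long paths. The range is sharp: at any fixed multiple of $n/(d+1)$, there are targets on which uninformed paths beat every balanced weight by an exponential factor.

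## 1 Introduction

An informed proposal in a discrete space selects a neighbor $y$ of the current state $x$ with weight $f(\pi(y)/\pi(x))$. Zanella (2020) showed that, for a single move, the best weights in high dimension are the locally balanced ones. Sun et al. (2022a) introduced the path auxiliary sampler (PAS), which makes $L$ such moves before accepting or rejecting. Their Theorem 2 states that local balance is still optimal, under two restrictions: the competing weight must be ideal, and $L$ must stay bounded. The second restriction excludes the regime in which long paths help most.

Removing these restrictions requires a new argument, because the transition probabilities are not ordered. At atypical states, an unbalanced path can have a larger transition probability than any balanced one. Such states cannot simply be discarded, since the gap of a multimodal target may be determined by states of exponentially small probability.

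In this work we compare Dirichlet forms directly. Write $U$ for the largest path length. We prove that the balanced function $\sqrt{tf(t)f(1/t)}$ is asymptotically at least as efficient as $f$ whenever $U(d+1)/n\to0$. No monotonicity of $f$ and no mixing assumption on the target are needed. We also determine the balanced gap to first order, quantify the loss caused by imbalance, and show that the condition on $U$ is sharp.

## 2 Background

**Target Distribution:** Let $\pi>0$ be a distribution on $\mathcal X=\prod_{i=1}^n\mathcal X_i$, where $|\mathcal X_i|=M\ge2$. Write $x\sim_i y$ if $x$ and $y$ differ exactly at site $i$, and $x\sim y$ if this holds for some $i$. Put $t_{xy}=\pi(y)/\pi(x)$. The conditional independence graph joins two sites unless they are independent given all the others. Let $d$ bound its degree, and set $\delta=(d+1)/n$. Norms and inner products are those of $L^2(\pi)$.

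**Path Auxiliary Sampler:** A weight function $f:(0,\infty)\to(0,\infty)$ defines
$$Q_f(x,y)=\frac{f(t_{xy})1_{\{x\sim y\}}}{Z_f(x)},\qquad Z_f(x)=\sum_{y\sim x}f(t_{xy}).$$
For a path $\sigma=(\sigma_0,\dots,\sigma_L)$ with reversal $\bar\sigma$, let $p_f(\sigma)=\pi(\sigma_0)\prod_l Q_f(\sigma_{l-1},\sigma_l)$. The kernel $P_{f,L}$ runs $Q_f$ for $L$ steps and accepts the endpoint with probability $\min\{1,p_f(\bar\sigma)/p_f(\sigma)\}$. It is $\pi$-reversible, with Dirichlet form
$$\mathcal E_{f,L}(h)=\frac12\sum_\sigma\min\{p_f(\sigma),p_f(\bar\sigma)\}\,(h(\sigma_L)-h(\sigma_0))^2 .$$
For a length prior $\alpha$ with mean $\bar L$, PAS has kernel $P_f=\sum_L\alpha(L)P_{f,L}$ and Dirichlet form $\mathcal E_f=\sum_L\alpha(L)\mathcal E_{f,L}$.

**Efficiency and Peskun Ordering:** The spectral gap is $\mathrm{Gap}(P_f)=\min_h\mathcal E_f(h)/\mathrm{var}_\pi(h)$. For irreducible $P$ and centered $h$, the asymptotic variance is
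$$\mathrm{var}_\pi(h,P)=2\langle h,(I-P)^{-1}h\rangle-\|h\|^2. \tag{1}$$
The entrywise bound $P(x,y)\ge cP'(x,y)$ for all $x\ne y$ is a sufficient condition for comparing both quantities (Peskun, 1973; Zanella, 2020).

**Locally Balanced and Ideal Functions:** Put $f^*(t)=tf(1/t)$. The locally balanced class is $\mathcal G=\{g:g=g^*\}$. For $g\in\mathcal G$, the kernel $Q_g$ is reversible for $\pi Z_g$, and a path is accepted with probability $\min\{1,Z_g(\sigma_0)/Z_g(\sigma_L)\}$ (Sun et al., 2022a, Property 1). A function $f$ is ideal if it is nondecreasing, $f(1)=1$, and $ff^*\le1$ on $(0,1]$. All powers $t^\tau$ with $\tau\ge0$ are ideal.

## 3 Balanced Proposal on Long Paths

We begin with an example that shows which comparisons are possible. We then state the main theorem, derive the benefit of long balanced paths, and show that the range of lengths is sharp.

### 3.1 Limits of Peskun Ordering

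Consider $\pi(x)\propto C^{\sum_i x_i}$ on $\{0,1\}^n$, with $C>1$. Here $d=0$, and all $g\in\mathcal G$ define the same sampler.

**Proposition 1.** *For this target and every $g\in\mathcal G$:*

1. *Let $\alpha$ be uniform on $\{1,2,3\}$ and $f(t)=t^\tau$ with $0\le\tau<1/2$. There are states $x\ne y$ with $P_g(x,y)/P_f(x,y)\to C^{2\tau-1}<1$ as $n\to\infty$.*
2. *Let $\alpha(3)=1$ and $f\equiv1$. There are functions $\phi_n$ with $\lim_n\mathcal E_g(\phi_n)/\mathcal E_f(\phi_n)<1$.*

The proof is in Sec A.2. Part 1 contradicts Theorem 2 of Sun et al. (2022a) as a Peskun ordering. The error lies in their inequalities (47) and (48). These replace the normalizers along a path by their global extremes, using a constant that only compares neighboring states.

Inversion reverses the order of positive definite operators. So by (1), part 2 rules out any bound
$$\mathrm{var}_\pi(h,P_g)\le(1+o(1))\,\mathrm{var}_\pi(h,P_f)+o(1)\,\mathrm{var}_\pi(h)$$
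that is uniform in $h$. A variance comparison must have a nonvanishing additive term.

### 3.2 Optimality of Balanced Weights

**Assumption 1.**

1. $t_{xy}\le C$ whenever $x\sim y$.
2. $f(t)\le Bf(t')$ for all $t,t'\in[1/C,C]$.
3. $\alpha$ is supported on $\{1,\dots,U\}$. If $M=2$, the odd lengths have total mass at least $\alpha_0>0$.

The first condition is the one used by Sun et al. (2022a). Every continuous or monotone $f$ satisfies the second for some $B$. The parity condition in the third keeps the binary chain away from reducibility, and uniform priors on $\{1,\dots,U\}$ satisfy it with $\alpha_0=1/2$. A fixed prior that violates it has only even lengths, and then every weight function has gap zero.

**Definition 1.** Given $f$, let
$$g=\sqrt{ff^*}\in\mathcal G,\qquad \kappa=\frac{2\sqrt{ff^*}}{f+f^*}\le1,\qquad \rho=\max_x\sum_yQ_f(x,y)\kappa(t_{xy})\le1 .$$

The function $g$ is the one proposed by Sun et al. (2022a). The number $\rho$ equals one for balanced $f$, and it decreases with the imbalance of the available moves.

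**Theorem 1.** *Under Assumption 1 there are $K,c>0$, depending only on $M,C,B,\alpha_0$, such that the following hold whenever $\varepsilon:=\sqrt{U(d+1)/n}\le c$.*

1. *With $\vartheta=\bar L^{-1}\sum_L\alpha(L)\,L\,\rho^{\min\{L-1,\lfloor1/\varepsilon\rfloor\}}\le1$,*
$$\mathrm{Gap}(P_f)\le(\vartheta+K\varepsilon)\,\mathrm{Gap}(P_g).$$
2. *The balanced gap satisfies*
$$\left|\frac{\mathrm{Gap}(P_g)}{\bar L\,\mathrm{Gap}(P_{g,1})}-1\right|\le K\varepsilon .$$
3. *For every $h:\mathcal X\to\mathbb R$,*
$$\sqrt{\mathrm{var}_\pi(h,P_g)}\le(1+K\varepsilon)\sqrt{\mathrm{var}_\pi(h,P_f)}+K\sqrt{(U/\bar L)\,\mathrm{var}_\pi(h)} .$$

The proof places each path inside a random set of about $L$ sites. When $L\delta$ is small, most of these sites do not interact, and a slowly relaxing function is nearly additive on the set. The nonadditive remainder is controlled at the two endpoints of the path alone. For the additive part, we bound the accepted flow by the geometric mean of the forward and backward flows. This mean is unchanged when a single noninteracting move is reversed, so all cross terms cancel. The details are in Sec A.3–A.9.

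### 3.3 Benefit from Long Balanced Paths

**Corollary 1.** *Fix $M,C,B,\alpha_0$, and suppose $U(d+1)/n\to0$. Then $\liminf\mathrm{Gap}(P_g)/\mathrm{Gap}(P_f)\ge1$. If also $\bar L\to\infty$ and $\limsup\rho<1$, this ratio tends to infinity.*

This follows from $\vartheta\le1$ and $\vartheta\le\bar L^{-1}\sup_LL\rho^{L-1}+\rho^{\lfloor1/\varepsilon\rfloor}$.

For $f(t)=t^\tau$ we have $\kappa(t)=1/\cosh((\tau-\frac12)\log t)$. Suppose that at every state a fixed fraction of the moves have $|\log t_{xy}|$ bounded away from zero. Then every fixed power other than the square root loses an unbounded factor on long paths.

Part 2 shows that the gain per iteration from a balanced path is asymptotically its full mean length. Thus balanced functions are ranked on long paths, to first order, by their single-step gaps.

The additive term in part 3 is negligible whenever $\mathrm{var}_\pi(h,P_f)/\mathrm{var}_\pi(h)\gg U/\bar L$. For a uniform prior $U/\bar L<2$, so this covers every observable whose autocorrelation time diverges.

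### 3.4 Sharp Range of the Path Length

**Theorem 2.** *For every $\theta\in(0,1)$ there is $C<\infty$ with the following property. Let $3\le d_n=o(n/\log n)$. Let $U$ be the largest odd integer at most $\theta n/(d_n+1)$, let $\alpha$ be uniform on $\{1,\dots,U\}$, and let $f\equiv1$. For all large $n$ there is a binary target with degree at most $d_n$ and neighbor ratios at most $C$ such that*
$$\sup_{g\in\mathcal G}\mathrm{Gap}(P_g)\le e^{-U}\,\mathrm{Gap}(P_f).$$

So the condition $U(d+1)/n\to0$ cannot be replaced by $U(d+1)/n\le\theta$ for any absolute constant $\theta>0$. The target is an Ising model on an expander whose spins are parities of blocks of sites. The use of parities adapts an example of Sun et al. (2022a). The proof is in Sec A.10.

## 4 Related Works

The closest results are Theorem 2 of Sun et al. (2022a) and Theorem 3 of Zanella (2020). The latter treats $L=1$. It shows that $\min\{f,f^*\}$ dominates $f$ entrywise, up to ratios of neighboring normalizers, and Proposition 1 does not affect it. Gagnon and Maire (2020) compare variances when an entrywise ordering holds only on a set of high probability. They require the exceptional mass to be small relative to a power of the spectral gaps. Theorem 1 needs no lower bound on any gap.

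Sun et al. (2022b) study growing path lengths for a different sampler, which selects sites without replacement. On product Bernoulli targets they optimize the expected jump distance, obtaining the scale $n^{2/3}$ and the acceptance rate $0.574$. They also find that uninformed proposals do not benefit from long paths there. Our results concern the original PAS, dependent targets, general weights, and spectral gaps. Chang and Zhou (2024) bound relaxation times of informed samplers that make one move per iteration.

Several tools in the proof are classical. Lemma 1 is a discrete Bochner estimate in the manner of Boudou et al. (2006). Relating a squared generator to an average over subsystems goes back to Knabe (1988). Lemma 3 uses the decomposition of Hoeffding (1948), the inequality of Efron and Stein (1981), and the perturbation argument of Holley and Stroock (1987). Inserting idle steps into a path is the standard device of uniformization.

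## 5 Discussion and Conclusion

Locally balanced weights are asymptotically optimal for PAS at all path lengths $o(n/(d+1))$, although they do not dominate entry by entry. We do not know whether the error $\sqrt{U(d+1)/n}$ can be reduced to $U(d+1)/n$. Our theorems also leave open the case of dense weak interactions, and the linearized version of the sampler.

## A Proofs

### A.1 Notation and Basic Estimates

In Sec A.3–A.9, Assumption 1 holds and $g=\sqrt{ff^*}$. The constants $K,c>0$ depend only on $M,C,B,\alpha_0$ and may change between occurrences, and $\asymp$ means equality up to such constants. We always take $L\le U$, with $U\delta$ smaller than a suitable constant.

Rescaling $f$ changes no kernel, so we assume $\sup_{[1/C,C]}f=1/(2M)$. Then $f,f^*,g\asymp1$ on this interval.

Call sites $i,j$ *near*, written $i\approx j$, if they are equal or adjacent. By the Hammersley–Clifford theorem (see Lauritzen, 1996), a positive distribution factorizes over the cliques of its conditional independence graph. This has two consequences. For $x\sim_iy$, the ratio $t_{xy}$ involves only sites near $i$. Also, given the coordinates outside a set $A$, the connected components of $A$ are independent. The first fact gives, for $w\in\{f,g\}$,
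$$Z_w\asymp n,\qquad \frac{Z_w(y)}{Z_w(x)}\le1+KL\delta\quad\text{if $x,y$ differ in at most $L$ sites.}\tag{2}$$

Let $E_A$ be conditional expectation given the coordinates outside $A$. Write $E_i=E_{\{i\}}$, $D_i=I-E_i$ and $\Delta=I-Q_g$. For a function $h$, put
$$S_1^2=\frac1n\sum_i\|D_ih\|^2,\qquad S_2^2=\frac1{n^2}\sum_{i\not\approx j}\|D_iD_jh\|^2,$$
$$\mathcal D(h)=\frac12\sum_{x,y}\pi(x)Q_g(x,y)(h(y)-h(x))^2 .$$
Single-site conditional probabilities are at least $1/(MC)$, so
$$\sum_x\pi(x)\sum_{y\sim_ix}(h(y)-h(x))^2\asymp\|D_ih\|^2,\qquad \mathcal D(h)\asymp S_1^2.\tag{3}$$
We also use that the square root of the Dirichlet form of a $\pi$-reversible kernel is a seminorm bounded by $\sqrt2\,\|\cdot\|$.

### A.2 Proof for Proposition 1

*Proof.* Under any balanced weight, a flip $0\to1$ has $C$ times the weight of a flip $1\to0$. Under $t^\tau$ this ratio is $C^{2\tau}$.

For part 1, let $x,y$ be the first two unit vectors. Of the lengths $1,2,3$, only length two joins them, by two paths. By symmetry both paths are accepted with probability one. If the weight ratio is $w$, each is proposed with probability $(1+o(1))\,w/(wn)^2$. Taking $w=C$ and $w=C^{2\tau}$ gives the claim.

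For part 2, the number of ones $|x|$ evolves as a reversible Markov chain under either sampler. Call its kernel $\hat P$. Fix $u\in(0,1)$, put $k=\lfloor un\rfloor$, and let
$$\phi_n=\frac{1_{\{|x|=k\}}}{\sqrt{\pi(|x|=k)}}-\frac{1_{\{|x|=k+1\}}}{\sqrt{\pi(|x|=k+1)}}.$$
By reversibility,
$$\frac{\mathcal E(\phi_n)}2=1-\frac{\hat P(k,k)+\hat P(k+1,k+1)}2+\sqrt{\hat P(k,k+1)\hat P(k+1,k)}.$$
An accepted path of length three always changes $|x|$.

For $f\equiv1$, a rejection requires at least two downward flips, which has limiting probability $O(u^2)$. The two transition probabilities under the root tend to $3u(1-u)^2$ and $3u^2(1-u)/C$. So the limit is $1+3C^{-1/2}u^{3/2}+O(u^2)$.

For balanced $g$, the acceptance probability tends to one, and a flip is downward with limiting probability $q=u/(u+C(1-u))$. So the limit is
$$1+3(q(1-q))^{3/2}=1+3C^{-3/2}u^{3/2}+O(u^2).$$
This is strictly smaller when $u$ is small. □

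### A.3 Proof for Lemma 1

**Lemma 1.** $S_2\le K(\|\Delta h\|+\sqrt\delta\,S_1)$.

*Proof.* Let $H_ih(x)=\sum_{y\sim_ix}g(t_{xy})(h(x)-h(y))$, so that $\sum_iH_i=Z_g\Delta$. Since $g$ is balanced, $H_i$ is self-adjoint. By (3), $H_i\succeq cD_i$ and $\|H_ih\|\le K\|D_ih\|$.

If $i\not\approx j$, each of $H_i,D_i$ commutes with each of $H_j,D_j$, because each acts on one coordinate with coefficients that do not involve the other. Hence $H_iH_j\succeq cD_iH_j\succeq c^2D_iD_j$. Each site is near at most $d+1$ sites, so
$$Kn^2\|\Delta h\|^2\ge\sum_{i,j}\langle H_ih,H_jh\rangle\ge c^2n^2S_2^2-K(d+1)nS_1^2 .$$
Dividing by $n^2$ proves the lemma. □

### A.4 Proof for Lemma 2

**Lemma 2.** *Let $\Phi(x)=\sum_yQ_f(x,y)\kappa(t_{xy})(h(y)-h(x))^2$. Then*
$$(\tfrac12\mathbb E_\pi\Phi)^{1/2}\le\mathcal D(h)^{1/2}+K(\delta S_1+S_2).$$

*Proof.* Put $\Psi_i(x)=\sum_{y\sim_ix}g(t_{xy})(h(y)-h(x))^2$, so that $2\mathcal D(h)=\sum_i\mathbb E_\pi[\Psi_i/Z_g]$. We have
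$$\pi(y)f(t_{yx})=\pi(x)f^*(t_{xy}),\qquad\kappa(t)=\kappa(1/t),\qquad \kappa\,\frac{f+f^*}2=g.\tag{4}$$
Averaging $\mathbb E_\pi\Phi$ with its expression after exchanging $x$ and $y$, and using (2), gives
$$\mathbb E_\pi\Phi\le(1+K\delta)\sum_i\mathbb E_\pi[\Psi_i/Z_f].$$

Let $u_j(x)=\sum_{y\sim_jx}(f^*-f)(t_{xy})$ and $w=1/(2Z_fZ_g)$. Since $g\le(f+f^*)/2$,
$$\frac1{Z_f}-\frac1{Z_g}\le w\sum_ju_j .$$
We have $|u_j|\le K$, and $E_ju_j=0$ by (4). Draw $X$ from $\pi$, and obtain $X'$ by resampling site $j$ from its conditional law. Then
$$|\mathbb E_\pi[u_jw\Psi_i]|\le K\,\mathbb E\,|(w\Psi_i)(X)-(w\Psi_i)(X')|.\tag{5}$$
For $i\approx j$, this is at most $Kn^{-2}\|D_ih\|^2$.

Suppose $i\not\approx j$. The weights $g$ appearing in $\Psi_i$ agree at $X$ and $X'$, and $|w(X)-w(X')|\le K\delta n^{-2}$. Let $\nabla h(x)$ be the change in $h$ when $x_i$ is set to a fixed value. The operator $\nabla$ commutes with $E_j$. So (3) gives $\|\nabla h\|\le K\|D_ih\|$ and
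$$\mathbb E(\nabla h(X)-\nabla h(X'))^2=2\|\nabla D_jh\|^2\le K\|D_iD_jh\|^2 .$$
Factoring the differences of squares and applying Cauchy–Schwarz bounds (5) by
$$Kn^{-2}\big(\delta\|D_ih\|^2+\|D_ih\|\,\|D_iD_jh\|\big).$$

Summing over $i,j$ gives $\frac12\mathbb E_\pi\Phi\le\mathcal D(h)+KS_1(\delta S_1+S_2)$. The lemma follows because $S_1\le K\mathcal D(h)^{1/2}$. □

### A.5 Proof for Lemma 3

Let $\mathbf i=(i_1,\dots,i_T)$ be a list of sites, and let $A$ be the set of its entries. Call $i_k$ *isolated* if $i_k\not\approx i_j$ for every $j\ne k$, and let $J$ be the set of isolated sites. Define
$$h_i=E_{A\setminus\{i\}}h-E_Ah\quad(i\in J),\qquad R=h-E_Ah-\sum_{i\in J}h_i.\tag{6}$$
The function $h_i$ depends only on $x_i$ and the coordinates outside $A$.

**Lemma 3.** *If the $i_k$ are independent and uniform, and $T\le T_0:=1/(2eC\delta)$, then*
$$\mathbb E\Big[\|R\|^2+\sum_{i\in J}\|D_iR\|^2\Big]\le KT^2(S_2^2+\delta S_1^2).$$

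*Proof.* By conditional independence, the projections $E_i$ for $i\in J$ and $E_{A\setminus J}$ commute, and their product is $E_A$. Decompose $h$ into their joint eigenspaces. On a given eigenspace, let $s$ count the $i\in J$ with $D_i=1$, and let $v\in\{0,1\}$ be the value of $I-E_{A\setminus J}$.

The function $R$ consists of the components with $s\ge2$ or $v=1$. These satisfy $1+s\le2s(s-1)+2v$. Hence
$$\|R\|^2+\sum_{i\in J}\|D_iR\|^2\le2\sum_{\substack{i,j\in J\\ i\ne j}}\|D_iD_jh\|^2+2\|h-E_{A\setminus J}h\|^2.\tag{7}$$
The first term on the right has expectation at most $2T^2S_2^2$.

Let $V$ range over the connected components of $A\setminus J$. The projections $E_V$ commute, so
$$\|h-E_{A\setminus J}h\|^2\le\sum_V\|h-E_Vh\|^2\le\sum_VC^{|V|}\sum_{i\in V}\|D_ih\|^2.\tag{8}$$
To see the second inequality, note that the conditional probabilities of any two configurations on $V$ differ by a factor of at most $C^{|V|}$. Write each variance as a minimum over constants, compare with the uniform measure on $V$, and apply the Efron–Stein inequality $\mathrm{var}\le\sum_i\mathbb E\,\mathrm{var}_i$ for that product measure.

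Join indices $k,j\le T$ when $i_k\approx i_j$, and let $s_k$ be the size of the component of $k$. A union bound over labelled spanning trees gives, for $s\ge2$,
$$\mathbb P(s_k=s\mid i_k)\le\binom{T-1}{s-1}s^{s-2}\delta^{s-1}\le(eT\delta)^{s-1}.$$
The right side of (8) is at most $\sum_k1_{\{s_k\ge2\}}C^{s_k}\|D_{i_k}h\|^2$. Its expectation is therefore at most
$$TS_1^2\sum_{s\ge2}C^s(eT\delta)^{s-1}\le KT^2\delta S_1^2 .$$
Together with (7), this proves the lemma. □

### A.6 Proof for Lemma 4

This is the main estimate.

**Lemma 4.** *For every $h$ and every integer $0\le r\le L-1$,*
$$\mathcal E_{f,L}(h)^{1/2}\le\Big(\sqrt{\rho^r+KrL\delta}+K\sqrt{L\delta}\Big)\sqrt{L\,\mathcal D(h)}+KL\|\Delta h\|.$$

*Proof.* Put $\Lambda=L(S_2+\sqrt\delta\,S_1)$.

**Step 1: adding idle steps.** Let $a_i(x)=\sum_{y\sim_ix}f(t_{xy})$ and $z=Z_f/n$. Both take values in $[b,1/2]$ for a constant $b>0$. An *attempt* at site $i$ from $x$ moves to $y\sim_ix$ with probability $f(t_{xy})$, and is idle with probability $1-a_i(x)$.

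A *record* $\omega$ consists of:

- an integer $m\ge L$;
- a list $\mathbf i$ of $T=L\lceil m/L\rceil$ sites, of which the last $T-m$ are called spare;
- states $x_0,\dots,x_m$, where $x_k$ is an outcome of an attempt at $i_k$ from $x_{k-1}$, and exactly $L$ of the attempts are moves.

Deleting the idle attempts gives a path $\sigma$. Let $F(\omega)$ be $\pi(x_0)n^{-T}$ times the product of the $m$ outcome probabilities, and put $p(\omega)=F(\omega)z(x_m)$. Then $p(\omega)=p_f(\sigma)q(\omega)$, where
$$q(\omega)=n^{-(T-m)}\prod_{l=0}^Lz(\sigma_l)\prod_{k\text{ idle}}\frac{1-a_{i_k}(x_k)}n .$$

For fixed $\sigma$, $q$ is a probability distribution. The numbers of idle attempts at the states $\sigma_l$ are independent geometric variables with success probabilities $z(\sigma_l)\ge b$. Given these numbers, the idle and spare sites are independent, and each takes any given value with probability at most $2/n$. In particular $p$ is a probability distribution on records, and $\mathbb E$ denotes its expectation below.

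The reversed record $\bar\omega$ reverses the states and the first $m$ sites, and keeps the spare sites. Since $q(\bar\omega)=q(\omega)$, the measure $\mu(\omega)=\min\{p(\omega),p(\bar\omega)\}$ satisfies
$$2\mathcal E_{f,L}(h)=\sum_\omega\mu(\omega)(h(x_m)-h(x_0))^2.\tag{9}$$

**Step 2: reduction to an additive function.** Call a record *short* if $T\le T_0$. Exponential moments of the geometric variables give $p(T>T_0\mid\sigma)\le K^Le^{-c/\delta}$. Since $\pi Q_f\le K\pi$, Cauchy–Schwarz and (3) give
$$\sum_\sigma p_f(\sigma)(h(\sigma_L)-h(\sigma_0))^2\le L^2K^LS_1^2.$$
As $L\delta$ is small, the records that are not short contribute at most $K\delta S_1^2\le K\Lambda^2$ to (9).

Next fix $T=jL$, $\mathbf i$ and $x_0$. Run all $T$ attempts, and let $N_m$ count the moves among the first $m$. The total $p$-mass of the records with these data is at most $\pi(x_0)n^{-T}$ times the expected number of $m\in(T-L,T]$ with $N_m=L$. Every attempt moves with conditional probability at least $b$. So this expected number is at most
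$$b^{-1}\mathbb P(N_{T-L}\le L)\le b^{-1}\min\big\{1,\,2^L(1-b/2)^{(j-1)L}\big\}\le K(1-b/2)^j,$$
where we applied Markov's inequality to $2^{-N_{T-L}}$.

Use the decomposition (6) attached to the list of the record. Summing over $j$, Lemma 3 and (3) give
$$\mathbb E\,1_{\rm short}\Big[R(x_0)^2+\sum_{i\in J}\sum_{y\sim_ix_0}(R(y)-R(x_0))^2\Big]\le K\Lambda^2.\tag{10}$$

Call the $l$-th move *isolated* if its site $i$ lies in $J$, and in that case put $\xi_l=h_i(x_m)-h_i(x_0)$. The coordinates outside $A$ never change, so
$$h(x_m)-h(x_0)=\sum_{l\text{ isolated}}\xi_l+R(x_m)-R(x_0).$$
Reversal preserves $T$, $R$ and $\mu$, and $\mu\le p$. Hence (10) controls both remainder terms, and
$$\sqrt{2\mathcal E_{f,L}(h)}\le\Big(\sum_{\omega\text{ short}}\mu(\omega)\big(\textstyle\sum_l\xi_l\big)^2\Big)^{1/2}+K\Lambda.\tag{11}$$

**Step 3: cancelling the cross terms.** Suppose an isolated move changes site $i$ from $s$ to $s'$. To *flip* it, exchange these two values at site $i$ in all states of the record. This gives a record with the same $m$ and $\mathbf i$, and it changes the probability of no other attempt. The flips commute, so they partition the short records into orbits. Reversal sends an orbit $O$ to an orbit $\bar O$.

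Let $\pi_i$ be the conditional law of site $i$ given its neighbors, which are constant throughout $O$. For the move above, put
$$t=\pi_i(s')/\pi_i(s),\qquad\varphi_l=\pi_i(s)f(t),\qquad\varphi_l'=\pi_i(s)f^*(t).$$
The isolated sites are conditionally independent given all other sites. So there are numbers $c_O,c'_O$, constant on $O$, such that
$$F(\omega)=c_O\prod_l\varphi_l,\qquad F(\bar\omega)=c_O'\prod_l\varphi_l',$$
with products over the isolated moves. Flipping move $l$ exchanges $\varphi_l$ and $\varphi'_l$ and changes the sign of $\xi_l$. It leaves the corresponding quantities of the other moves unchanged.

For any move put $\kappa_l=\kappa(t_{\sigma_{l-1}\sigma_l})$, and let $\Pi=\prod_{l\text{ isolated}}\kappa_l$. For an isolated move, $\kappa_l=2\sqrt{\varphi_l\varphi'_l}/(\varphi_l+\varphi_l')$. Summing over the signs gives
$$\sum_{\omega\in O}\sqrt{F(\omega)F(\bar\omega)}\Big(\sum_l\xi_l\Big)^2=\sqrt{c_Oc_O'}\,\prod_l\Big(2\sqrt{\varphi_l\varphi_l'}\Big)\sum_l\xi_l^2=\sqrt{F(O)F(\bar O)}\;\Pi\sum_l\xi_l^2 ,$$
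where $F(O)=\sum_{\omega\in O}F(\omega)$.

All endpoints of the records in $O\cup\bar O$ agree outside at most $L$ sites. By (2), their values of $z$ agree up to a factor $1+KL\delta$. Bounding the minimum by the geometric mean, and then $\sqrt{F(O)F(\bar O)}$ by the arithmetic mean, we get
$$\sum_{\omega\in O}\mu(\omega)\Big(\sum_l\xi_l\Big)^2\le(1+KL\delta)\,\frac{p(O)+p(\bar O)}2\,\Pi\sum_l\xi_l^2 .$$
The quantity $\Pi\sum_l\xi_l^2$ is constant on $O\cup\bar O$. Summing over the orbits gives
$$\sum_{\omega\text{ short}}\mu(\omega)\Big(\sum_l\xi_l\Big)^2\le(1+KL\delta)\,\mathbb E\Big[1_{\rm short}\,\Pi\sum_l\xi_l^2\Big].\tag{12}$$

**Step 4: the diagonal terms.** If no earlier move is at a site near that of move $l$, let $G_l=h(y)-h(\sigma_0)$, where $y$ results from applying move $l$ directly to $\sigma_0$. Otherwise let $G_l=0$. For an isolated move, $G_l=\xi_l+R(y)-R(x_0)$. Since $\Pi\le1$, (10) gives
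$$\Big(\mathbb E\Big[1_{\rm short}\Pi\sum_l\xi_l^2\Big]\Big)^{1/2}\le\Big(\sum_{l=1}^L\mathbb E\big[1_{\{l\text{ isolated}\}}\Pi G_l^2\big]\Big)^{1/2}+K\Lambda.\tag{13}$$
By (2) and the definition of $\rho$,
$$\mathbb E[\kappa_lG_l^2\mid\sigma_0,\dots,\sigma_{l-1}]\le(1+KL\delta)\Phi(\sigma_0),\qquad\mathbb E[\kappa_j\mid\sigma_0,\dots,\sigma_{j-1}]\le\rho.\tag{14}$$

Fix $l$ and a set $W\subset\{1,\dots,L\}\setminus\{l\}$ of size $r$. Let $\Omega_j$ be the event that the site of move $j$ is near an idle site, a spare site, or the site of a move other than $j$ and $l$. If $l$ is isolated and $j$ is not, then $\Omega_j$ occurs. Therefore
$$1_{\{l\text{ isolated}\}}\Pi\le\kappa_l\Big(\prod_{j\in W}\kappa_j+\sum_{j\in W}1_{\Omega_j}\Big).$$
Conditioning successively from the last step and using (14),
$$\mathbb E\Big[\kappa_lG_l^2\prod_{j\in W}\kappa_j\Big]\le(1+KL\delta)\rho^r\,\mathbb E_\pi\Phi .$$

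We also have $\mathbb E[\kappa_lG_l^21_{\Omega_j}]\le KL\delta\,\mathbb E_\pi\Phi$, by considering the two kinds of conflict:

- Given $\sigma$, the expected number of idle and spare sites is at most $KL$. So one of them is near move $j$ with conditional probability at most $KL\delta$.
- For a move $j'\notin\{j,l\}$, the later of $j,j'$ is near the earlier with probability at most $K\delta$, whatever the past. That step is not step $l$, so successive conditioning with (14) gives a contribution of at most $K\delta\,\mathbb E_\pi\Phi$.

Thus the sum over $l$ on the right of (13) is at most $(1+KL\delta)L\chi\,\mathbb E_\pi\Phi$, where $\chi=\min\{1,\rho^r+KrL\delta\}$. The alternative $1$ in this minimum comes from the case $r=0$.

Combining (11)–(13) with Lemma 2,
$$\mathcal E_{f,L}(h)^{1/2}\le(1+KL\delta)\sqrt{\chi L\,\mathcal D(h)}+K\Lambda .$$
Finally, Lemma 1 and (3) give $\Lambda\le KL\|\Delta h\|+K\sqrt{L\delta}\sqrt{L\,\mathcal D(h)}$. □

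### A.7 Proof for Lemma 5

**Lemma 5.** *For every $h$,*
$$\sqrt{L\,\mathcal D(h)}\le(1+KL\delta)\,\mathcal E_{g,L}(h)^{1/2}+KL\|\Delta h\|,\tag{15}$$
$$\|(Q_g^L-P_{g,L})h\|\le KL\delta\,\mathcal E_{g,L}(h)^{1/2}.\tag{16}$$

*Proof.* Let $(X_l)$ be the $Q_g$ chain started from $\pi$. By (2), every path is rejected with probability at most $KL\delta$. Hence
$$\mathbb E(h(X_L)-h(X_0))^2\le2(1+KL\delta)\,\mathcal E_{g,L}(h)\tag{17}$$
and
$$|(Q_g^L-P_{g,L})h(x)|\le KL\delta\;\mathbb E\big[|h(X_L)-h(x)|\,\big|\,X_0=x\big].$$
Jensen's inequality and (17) give (16).

Reversibility for $\pi Z_g$ gives
$$\mathbb P(X_l=y)=\pi(y)\sum_xQ_g^l(y,x)\frac{Z_g(y)}{Z_g(x)}.$$
For $l\le L$ this lies within a factor $1\pm KL\delta$ of $\pi(y)$. Now write
$$h(X_L)-h(X_0)=Y-\sum_{l=0}^{L-1}\Delta h(X_l),\qquad Y=\sum_{l=0}^{L-1}\big(h(X_{l+1})-Q_gh(X_l)\big).$$
The sum of the terms $\Delta h(X_l)$ has $L^2$ norm at most $KL\|\Delta h\|$. The summands of $Y$ are martingale differences, so
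$$\mathbb EY^2\ge(1-KL\delta)\,L\,\big(2\mathcal D(h)-\|\Delta h\|^2\big).$$
The triangle inequality and (17) give (15). □

### A.8 Proof for Lemma 6

For a function $\phi$, define its smoothing and the smoothing error by
$$\phi_L=(I+L\Delta)^{-1}\phi,\qquad\eta_L=\|\phi-\phi_L\|=L\|\Delta\phi_L\|.$$

**Lemma 6.**
$$\Big(\sum_L\alpha(L)\eta_L^2\Big)^{1/2}\le K\sqrt{U/\bar L}\,\|(I-P_g)\phi\|+KU\delta\,\mathcal E_g(\phi)^{1/2}.$$

*Proof.* The operator $Q_g$ is self-adjoint in $L^2(\pi Z_g/n)$, whose norm is comparable to $\|\cdot\|$. For an eigenvalue $\lambda$, put
$$\psi(\lambda)=\sum_L\alpha(L)(1-\lambda^L),\qquad m_L=\min\{1,L(1-\lambda)\}.$$
On the corresponding eigenspace, the map $\phi\mapsto\phi-\phi_L$ multiplies by a number in $[0,m_L]$. We claim that
$$\sum_L\alpha(L)m_L^2\le K(U/\bar L)\,\psi(\lambda)^2.\tag{18}$$

If $\lambda\ge0$, then $1-\lambda^L\ge m_L/2$ and $(L/U)m_U\le m_L\le m_U$. Hence
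$$\sum_L\alpha(L)m_L^2\le m_U\sum_L\alpha(L)m_L\le\frac U{\bar L}\Big(\sum_L\alpha(L)m_L\Big)^2\le\frac{4U}{\bar L}\psi(\lambda)^2.$$

If $\lambda<0$, it suffices to show $\psi(\lambda)\ge c$. For $M=2$, the odd lengths give $\psi(\lambda)\ge\alpha_0$. For $M\ge3$, use the inequality $\sum_{s\ne s'}(v_s+v_{s'})^2\ge2\sum_sv_s^2$ for $v\in\mathbb R^M$ on each coordinate line. It gives
$$\langle h,Z_g(I+Q_g)h\rangle=\frac12\sum_{x\sim y}\pi(x)g(t_{xy})(h(x)+h(y))^2\ge cn\|h\|^2 .$$
So $\lambda\ge-1+c$, and again $\psi(\lambda)\ge c$. This proves (18).

It follows that $\sum_L\alpha(L)\eta_L^2\le K(U/\bar L)\|\psi(Q_g)\phi\|^2$. By (16), Cauchy–Schwarz and $\sum_L\alpha(L)L^2\le U\bar L$,
$$\|\psi(Q_g)\phi\|\le\|(I-P_g)\phi\|+K\delta\sqrt{U\bar L}\;\mathcal E_g(\phi)^{1/2}.$$
These two bounds prove the lemma. □

### A.9 Proof for Theorem 1

*Proof.* Write $\gamma=\mathrm{Gap}(P_{g,1})>0$ and $\Gamma=\mathrm{Gap}(P_g)$. A path of length $L$ changes site $1$ with probability at most $KL/n$. Testing with the indicator of one value of $x_1$ therefore gives
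$$\gamma\le K/n,\qquad\Gamma\le K\bar L/n.\tag{19}$$
By (2), we also have $\mathcal E_{g,1}\le\mathcal D\le(1+K\delta)\mathcal E_{g,1}$.

**Upper bounds on the gaps.** Let $h$ be a centered unit eigenfunction of $P_{g,1}$ with eigenvalue $1-\gamma$. Then $\mathcal D(h)\le(1+K\delta)\gamma$. By (16) and (19),
$$\|\Delta h\|\le\gamma+K\delta\sqrt\gamma\le K\sqrt{\delta\gamma}.$$
Apply Lemma 4 with $r=\min\{L-1,\lfloor1/\varepsilon\rfloor\}$. Since $rL\delta\le\varepsilon$, it gives $\mathcal E_{f,L}(h)\le(\rho^r+K\varepsilon)L\gamma$. The same argument applies with $g$ in place of $f$, because $\sqrt{gg^*}=g$. Averaging over $L$,
$$\mathrm{Gap}(P_f)\le(\vartheta+K\varepsilon)\bar L\gamma,\qquad\Gamma\le(1+K\varepsilon)\bar L\gamma.\tag{20}$$

**Lower bound on the balanced gap.** For any $\phi$, applying (15) to $\phi_L$ and using the seminorm property gives
$$\sqrt{L\,\mathcal D(\phi_L)}\le(1+K\varepsilon)\,\mathcal E_{g,L}(\phi)^{1/2}+K\eta_L.\tag{21}$$
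Take $\phi$ to be a centered unit eigenfunction of $P_g$ with eigenvalue $1-\Gamma$. Then
$$\mathcal D(\phi_L)^{1/2}\ge\sqrt{\gamma\,\mathrm{var}_\pi(\phi_L)}\ge\sqrt\gamma\,(1-\eta_L).$$
Since $L\gamma\le K$, (21) yields $\sqrt{L\gamma}\le(1+K\varepsilon)\mathcal E_{g,L}(\phi)^{1/2}+K\eta_L$. Minkowski's inequality in $L^2(\alpha)$, Lemma 6 and (19) now give
$$\sqrt{\bar L\gamma}\le(1+K\varepsilon)\sqrt\Gamma+K\sqrt{U/\bar L}\;\Gamma\le(1+K\varepsilon)\sqrt\Gamma .$$
Together with (20), this proves parts 1 and 2.

**Asymptotic variance.** For any $\phi$, apply Lemma 4 with $r=0$ to $\phi_L$, and then use (21). This gives
$$\mathcal E_{f,L}(\phi)^{1/2}\le(1+K\varepsilon)\,\mathcal E_{g,L}(\phi)^{1/2}+K\eta_L .$$
By Minkowski's inequality and Lemma 6,
$$\mathcal E_f(\phi)^{1/2}\le(1+K\varepsilon)\,\mathcal E_g(\phi)^{1/2}+K\sqrt{U/\bar L}\,\|(I-P_g)\phi\|.\tag{22}$$

We have $\Gamma>0$, and $P_f,P_g$ have the same off-diagonal support, so both are irreducible. For centered $h$, let $V_f=\langle h,(I-P_f)^{-1}h\rangle$, and define $V_g$ in the same way. If $V_g\le V_f$, part 3 follows at once from (1).

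Otherwise take $\phi=(I-P_g)^{-1}h$, so that $\mathcal E_g(\phi)=V_g$. Cauchy–Schwarz and (22) give
$$V_g=\langle h,\phi\rangle\le\sqrt{V_f\,\mathcal E_f(\phi)}\le\sqrt{V_f}\Big((1+K\varepsilon)\sqrt{V_g}+K\sqrt{U/\bar L}\,\|h\|\Big).$$
Dividing by $\sqrt{V_g}$ and using $V_f<V_g$,
$$\sqrt{V_g}\le(1+K\varepsilon)\sqrt{V_f}+K\sqrt{U/\bar L}\,\|h\|.$$
By (1), $\mathrm{var}_\pi(h,P_g)\le2V_g$ and $\sqrt{2V_f}\le\sqrt{\mathrm{var}_\pi(h,P_f)}+\|h\|$. This proves part 3. □

### A.10 Proof for Theorem 2

We use the following consequence of Bollobás (1988). There is $\zeta\in(0,1/2)$ such that, for every large even $k$, some connected 3-regular graph on $k$ vertices has at least $\zeta k$ edges across every bisection. In this section, constants may depend on $\theta$ but not on $g$.

*Proof.* **The target.** Put $k=U-1$ and $\ell=\lfloor(d_n+1)/4\rfloor\ge(d_n+1)/7$. For large $n$ we have $\theta/8\le k\ell/n\le1/4$.

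Fix a graph as above, and assign disjoint blocks of $\ell$ sites to its $k$ vertices. Call the remaining sites free. For $x\in\{\pm1\}^n$, let $s_u(x)$ be the product of the coordinates in block $u$. Let $\mathrm{cut}(s)$ count the edges whose endpoints have different spins, and set
$$\pi(x)\propto e^{-\beta\,\mathrm{cut}(s(x))},\qquad\text{where }2e^{-\beta\zeta}=\frac{\theta}{8e^3}.$$
The degree is at most $4\ell-1\le d_n$. All neighbor ratios lie in $\{1,e^{\pm\beta},e^{\pm3\beta}\}$, so we may take $C=e^{3\beta}$. The set $H=\{\mathrm{cut}\ge\zeta k\}$ satisfies
$$\pi(H)\le2^ke^{-\beta\zeta k}=e^{-2k}\Big(\frac{\theta}{8e}\Big)^k .$$

**Balanced weights.** Let $g\in\mathcal G$, and let $g_*$ be its maximum over the five ratios. Then $Z_g\le ng_*$. Call $x$ *regular* if $x\notin H$ and $s(x)$ is not constant. A regular state has moves of three kinds:

- A free site gives ratio $1$.
- Since $\mathrm{cut}<k/2$, some vertex meets no cut edge. This gives ratio $e^{-3\beta}$.
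- By connectivity, some vertex meets both a cut edge and an uncut edge. This gives ratio $e^{\beta}$ or $e^{-\beta}$.

As $g(t)=tg(1/t)$, it follows that $Z_g\ge g_*/C$ at regular states.

Let $v(x)$ be the probability that the $Q_g$ chain from $x$ is in $H$ at one of the times $0,\dots,U$. It depends only on $s(x)$. Since $\pi Z_g$ is invariant for $Q_g$,
$$\sum_{x\text{ regular}}\pi(x)v(x)\le\frac C{g_*}\sum_x\pi(x)Z_g(x)v(x)\le Cn(U+1)\pi(H).$$
To reach $H$ from a constant spin configuration $s$, the chain must pass through a configuration $s'$ with one spin flipped. For large $k$ each such $s'$ is regular, and its marginal probability is $\pi(s)/C$. Also $v(s)\le\max_{s'}v(s')$. Adding the two constant configurations and the states in $H$, we get $\mathbb E_\pi v\le Kn^2\pi(H)$.

Take $h=\mathrm{sign}\sum_us_u$. It is centered and has variance at least $1-\pi(H)$. A path along which $h$ changes must visit a bisection, and every bisection lies in $H$. Thus $\mathcal E_g(h)\le2\mathbb E_\pi v$, and
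$$\mathrm{Gap}(P_g)\le Kn^2e^{-2k}\Big(\frac{\theta}{8e}\Big)^k.\tag{23}$$

**Uninformed weights.** For $f\equiv1$, the acceptance probability is $\min\{1,\pi(y)/\pi(x)\}$. The functions of $s$ form an invariant subspace of $P_f$. By self-adjointness, so does their orthogonal complement. We bound the gap on each subspace.

A given change of $j$ spins, $1\le j\le k$, is proposed with probability at least
$$\frac{j!}U\Big(\frac\ell n\Big)^j\ge\frac{k!}U\Big(\frac\ell n\Big)^k\ge\frac1U\Big(\frac{\theta}{8e}\Big)^k=:p_0 .$$
Since $\min\{\pi(s),\pi(s')\}\ge\pi(s)\pi(s')$, every function of $s$ satisfies $\mathcal E_f(h)\ge p_0\,\mathrm{var}_\pi(h)$.

Given $s$, the target is uniform on a coset of the group generated by flips of one free site and flips of two sites in a common block. Each generator is proposed with probability at least $1/(Un^2)$ and is always accepted. Every nontrivial character of the group equals $-1$ on some generator. Expanding in characters on each coset gives $\mathcal E_f(h)\ge2\|h\|^2/(Un^2)$ on the orthogonal complement.

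Hence $\mathrm{Gap}(P_f)\ge n^{-3}(\theta/(8e))^k$. With (23), this gives
$$\sup_{g\in\mathcal G}\frac{\mathrm{Gap}(P_g)}{\mathrm{Gap}(P_f)}\le Kn^5e^{-2(U-1)}.$$
Since $U/\log n\to\infty$, the right side is at most $e^{-U}$ for large $n$. □
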